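# The Limits of Local Search for the Priority Facility Location Problem with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luo, Han, Shuai, and Wang gave a primal-dual 3-approximation algorithm for the metric Priority Facility Location Problem with Outliers (PFLPO), and a local search heuristic with no guarantee. We show how far the heuristic can be improved by letting a move open and close up to $p$ facilities. With $L$ levels, $q$ outliers, and arbitrary opening costs, the locality gap is bounded if and only if $p\ge L+\max\{q-1,0\}$. Below this threshold, the gap on $n$ clients is $\Theta(n^{1/(p-q)})$ for fixed $p>q$, and it is infinite for $p\le q$ and $n\ge 3q+1$. From the threshold on, the worst-case gap is $\Theta(1+L(L+q)/p)$, and it is exactly 3 once $p\ge\max\{L(L+1)/2,\ q(L+1)\}$. With no outliers and an unrestricted number of levels, the gap is bounded if and only if $p=\Omega(\log^2 n)$. All lower bounds other than the constant 3 hold on the line.

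**Key words:** priority facility location; outliers; local search; locality gap; lower bound

## 1 Introduction

The metric Uncapacitated Facility Location Problem (UFLP) asks for a set of facilities that minimizes the opening costs plus the distances from the clients to their nearest open facilities. Unless P = NP, its approximation ratio cannot be below 1.463 [1, 2]. This threshold has recently been attained; see Hajiaghayi et al. [3], who sharpen a consequence of a result of OpenAI on $k$-median.

Local search is among the simplest methods for the UFLP. Its quality is measured by the *locality gap*, the worst ratio between the cost of a local optimum and the optimal cost. Korupolu et al. [4] proved a constant bound, and Arya et al. [5] showed that adding, dropping, or swapping one facility at a time gives a gap of exactly 3. Charikar and Guha [6] studied cost scaling and moves that open one facility and close many.

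The Facility Location Problem with Outliers (FLPO) of Charikar et al. [7] allows $q$ clients to stay unconnected. Friggstad et al. [8] showed that multi-swap local search has an unbounded gap for the FLPO with non-uniform opening costs. For uniform opening costs, Friggstad and Wu [9] obtained a ratio of $3+\varepsilon$ by local search, even with capacities.

In the Priority Facility Location Problem (PFLP) of Ravi and Sinha [10], facilities and clients have levels in $\{1,\dots,L\}$, and a client needs a facility of at least its own level. Mahdian [11] obtained a ratio of 3, and Li et al. [12] a ratio of 1.8526. Luo et al. [13] combined the two models into the PFLPO. They gave a primal-dual 3-approximation algorithm, together with a greedy heuristic and a local search heuristic that they evaluated experimentally. Luo [14] has since lowered the ratio to less than 1.853. We know of no earlier worst-case analysis of local search under priorities.

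In this paper, we determine the locality gap of the PFLPO, up to a constant factor, for every move size $p$. The heuristic of Ref. [13] is the case $p=1$. Put

$$p_0:=L+\max\{q-1,0\},\qquad \Lambda:=\frac{L(L+2q)}{2p}.$$

The results are listed below, where $n$ is the number of clients. The last two rows give the worst case over all $n$.

| Move size | Locality gap |
|---|---|
| $p<p_0$ and $p\le q$ | infinite, with at most $3q+1$ clients |
| $q<p<p_0$ | $\Theta(n^{1/(p-q)})$ for fixed $p$ |
| $p\ge p_0$ | between $\max\{3,\Lambda-2\}$ and $(1+2L/p)\Lambda+11$ |
| $p\ge\max\{L(L+1)/2,\ q(L+1)\}$ | exactly 3 |

The closest earlier lower bound is that of Ref. [8], which relies on outliers. Our results show that priorities alone suffice: a second level raises the single-swap gap from 3 to $\Theta(n)$. The two obstacles also multiply, since a gap bounded by an absolute constant needs moves of size $\Omega(L^2+qL)$. For $q=0$ and unrestricted $L$, the necessary and sufficient size is of order $\log^2 n$.

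The lower bounds are unconditional and concern local search only. Apart from the constant 3, they hold on the line, and they survive cost scaling and non-oblivious potentials of the kind used by Cohen-Addad et al. [15].

Our upper bounds build on the capture argument of Ref. [5], in the nearest-facility form of Gupta and Tangwongsan [16], and on the pairing of outliers in Ref. [8]. The new ingredient is a forest, ordered by level, in which any set of sibling facilities can be closed at once without a loss in the rerouting bound.

Section 2 fixes the notation. Sections 3 and 4 prove the lower and upper bounds. Section 5 combines them and applies them to the heuristics of Ref. [13].

## 2 Preliminary

We use the model of Ref. [13]. Facility locations and $n$ clients lie in a metric space with distance $d$, and several of them may share a point. A *facility* $v$ is a location together with a level $\ell(v)\in\{1,\dots,L\}$. Its opening cost $f(v)\ge0$ is non-decreasing in the level at each location. A client $j$ has a level $\ell(j)$, and $v$ is *eligible* for $j$ if $\ell(v)\ge\ell(j)$. The number of outliers satisfies $0\le q<n$.

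For a facility set $X$, take each client's distance to its nearest eligible facility in $X$, or $\infty$ if there is none. Let $\mathrm{CC}(X)$ be the sum of the $n-q$ smallest of these distances. The total cost is

$$T(X):=f(X)+\mathrm{CC}(X),\qquad f(X):=\sum_{v\in X}f(v),$$

and OPT is its minimum.

Let $p\ge1$ be an integer. A *$p$-move* $(A,B)$ replaces a set $S$ by $(S\setminus B)\cup A$, where $B\subseteq S$ and $|A|,|B|\le p$. A set of finite cost is a *$p$-local optimum* if no $p$-move lowers its cost.

Let $\Gamma_p(L,q;n)$ be the supremum of $T(S)/\mathrm{OPT}$ over all $p$-local optima $S$ of instances with $L$ levels, $q$ outliers, and at most $n$ clients. We read $0/0$ as 1 and $x/0$ as $\infty$ for $x>0$. Let $\Gamma_p(L,q):=\sup_n\Gamma_p(L,q;n)$.

Section 3 never uses the restriction $|B|\le p$. Hence all our bounds also hold when a move may close any number of facilities.

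## 3 Lower Bounds

In this section, we construct three instances, each with an expensive local optimum $S$.

### 3.1 Description of the instances

We describe a location by a *cap* and a *price*. Opening it at any level up to the cap costs the price. Opening it above the cap costs more than $T(S)$ and more than every price, so this never helps.

The set $S$ opens its locations at their caps. Raising a facility of a set $X$ to its cap increases neither $T(X)$ nor $|X\setminus S|$. We may therefore treat each location as one facility whose level is its cap. A facility of price 0 is *free*.

Let $K\ge4$ be an integer. Instances 1 and 2 lie on the real line.

**Instance 1: One anchor**

Assume $p<p_0$, and set $N:=\max\{p-q+1,0\}$. Then $N\le L$, and $N\le L-1$ if $q\ge1$.

- At 0, place an *anchor* with cap $L$ and price $K^{N+1}/2$, and $q$ *private* clients of level $L$.
- For $a=1,\dots,N$, place a free *satellite* with cap $a$ at $K^a$, and $(q+1)K^{N-a}$ clients of level $a$ at 0.
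- For $h=1,\dots,q$, place a free *remote* facility with cap 1 and a remote client of level 1 at $-hK^{N+1}$.

The set $S$ consists of the anchor. The use of private and remote clients follows the idea of the example in Ref. [8].

**Instance 2: Many anchors and a hub**

Assume $L\ge2$, and set

$$P:=\frac{K^{L+1}}2,\qquad W:=\frac{(L-1)(L+2q-2)}2,\qquad H:=2(W+1)P.$$

An *arm of height $l$ at $x$* has an anchor at $x$ with cap $l$ and price $(l-1)P$. For each $a=1,\dots,l-1$, it also has a free satellite with cap $a$ at $x+K^a$, and a *group* of $(q+1)K^{L-a}$ clients of level $a$ at $x$.

- At 0, place a *hub* with cap $L$ and price $pP$, and $q$ clients of level $L$.
- For $l=1,\dots,L-1$, place an *inner* arm of height $l$ at $K^l$. At the same point, add a *main group* of $L(q+1)K^{L-l}$ clients of level $l$.
- For $h=1,\dots,q$, place an *outer* arm of height $L$ at $hH$. At the same point, add one private client of level $L$.

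There are $W$ satellites, and the prices of the anchors sum to $WP$. The set $S$ consists of all anchors.

**Instance 3: A star**

This is the example of Arya et al. [5], adjusted to $p$ and $q$. All caps and client levels are 1. Let $D>p$. A center facility of price $2(D-p)$ has $D$ paths of length 2 attached to it. Each path has a client at its midpoint and a free facility at its end. Another $q$ clients are attached to the center by edges of length 3. The set $S$ consists of the center.

### 3.2 Analysis of the instances

**Lemma 1** In Instance 1, every set of at most $p$ facilities without the anchor costs at least $2T(S)$. The set $S$ is a $p$-local optimum with $\mathrm{CC}(S)=0$, and

$$\frac{T(S)}{\mathrm{OPT}}\ge\frac{K}{2N(q+1)}.\tag{1}$$

**Proof** Taking the remote clients as outliers gives $\mathrm{CC}(S)=0$ and $T(S)=K^{N+1}/2$. No set containing the anchor is cheaper. A set $X$ of at most $p$ facilities without the anchor misses one of the $N+q\ge p+1$ free facilities.

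- **Case 1.** $X$ misses the satellite with cap $a$. At least $K^{N-a}$ clients of level $a$ at 0 are connected, each at distance at least $K^{a+1}$.
- **Case 2.** $X$ misses a remote facility. Then $q\ge1$, so no satellite has cap $L$. The corresponding remote client and the $q$ private clients have no eligible facility closer than $K^{N+1}$. One of these $q+1$ clients must be connected.

In both cases, $T(X)\ge K^{N+1}$. Opening all free facilities and taking the private clients as outliers gives $\mathrm{OPT}\le N(q+1)K^N$. ■

**Lemma 2** In Instance 2, suppose $X$ omits the anchor of an arm of height $l$. The following hold for every choice of outliers.

(a) If $X$ omits the arm's satellite with cap $a$, then the arm's group of level $a$ pays at least $P$.

(b) If the arm is inner and $X$ omits the hub, then its main group pays at least $LP$.

**Proof** The hub and the inner arms lie in $[0,2K^{L-1}]$, and outer arm $h$ lies in $[hH,hH+K^{L-1}]$. These $q+1$ intervals are at distance at least $H/2=(W+1)P$ from one another.

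In part (b), put $a:=l$. We claim that in both parts, every facility of $X$ with cap at least $a$ is at distance at least $K^{a+1}/2$ from the omitted anchor. This holds for facilities in other intervals. It also holds for the arm's own satellites with cap above $a$, which settles the claim for an outer arm. For an inner arm, three cases remain.

- **Case 1.** The facility is the hub. Then $a<l$, and the distance is $K^l\ge K^{a+1}$.
- **Case 2.** It belongs to a higher inner arm. The distance is at least $K^{l+1}-K^l\ge K^{a+1}/2$.
- **Case 3.** It belongs to a lower inner arm. Its cap is below $l$, so $a<l$. The distance is at least $K^l-2K^{l-1}\ge K^{a+1}/2$.

After $q$ outliers are removed, the group retains at least $K^{L-a}$ clients in part (a), and at least $LK^{L-a}$ in part (b). Multiplying by $K^{a+1}/2$ proves the lemma. ■

**Lemma 3** In Instance 2, $S$ is a $p$-local optimum with $\mathrm{CC}(S)=0$, and

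$$\frac{T(S)}{\mathrm{OPT}}\ge\frac{W}{p+2(q+1)(W+L^2)/K}.\tag{2}$$

If $q=0$, the instance has at most $K^{2L}$ clients.

**Proof** Taking the clients at the hub as outliers gives $\mathrm{CC}(S)=0$ and $T(S)=WP$. Consider a set $X$ with $|X\setminus S|\le p$.

- **Case 1.** $X$ contains the hub. Consider a closed anchor of height $l$ with $b$ open satellites. Closing it saves $(l-1)P$, while its groups pay at least $(l-1-b)P$ by Lemma 2(a). The net saving is at most $bP$. Summed over all arms, this is at most $pP$, the price of the hub.
- **Case 2.** $X$ omits the hub and some outer anchor. That arm's private client and the $q$ clients at 0 have no eligible facility closer than $(W+1)P$. One of them must be connected, so $T(X)>WP$.
- **Case 3.** $X$ omits the hub and contains all outer anchors. Each closed anchor saves less than $LP$, while its main group pays at least $LP$ by Lemma 2(b).

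Thus $T(X)\ge T(S)$ in every case.

Now open the hub and all satellites, and take the private clients as outliers. Each of the $W$ groups pays at most $(q+1)K^L$ to reach its satellite. Each main group pays at most $L(q+1)K^L$ to reach the hub. Hence

$$\mathrm{OPT}\le pP+(q+1)(W+L^2)K^L,$$

which gives Formula (2). For $q=0$, the number of clients is at most $2L^2K^{L-1}\le K^{2L}$. ■

**Lemma 4** For all $p$, $L$, and $q$, we have $\Gamma_p(L,q)\ge3$.

**Proof** In Instance 3, $D$ clients must be connected, each at distance at least 1. So $T(S)=3D-2p$, and no set containing the center is cheaper. A set of at most $p$ free facilities leaves all but at most $p$ clients at distance at least 3. It therefore costs at least $p+3(D-p)=T(S)$. Since $\mathrm{OPT}\le D$, letting $D\to\infty$ proves the lemma. ■

## 4 Upper Bounds

In this section, we show that the instances above are essentially the worst in any metric. Fix a $p$-local optimum $S$ and an optimal set $O$. A facility in both sets is treated as two copies, which can only overestimate the cost after a move. Write $F^*:=f(O)$ and $C^*:=\mathrm{CC}(O)$.

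### 4.1 Description of the exchange structure

**Demands**

Each of the two solutions connects exactly $n-q$ clients. A client connected in both is *common*. Pair the clients connected only in $S$ with those connected only in $O$, and call each pair a *link*. There are at most $q$ links.

A *demand* is a common client or a link, and a link is served by connecting either of its two clients. Serving all demands connects $n-q$ distinct clients.

Demand $j$ is served in $S$ by a facility $s_j$ at cost $c_j$, and in $O$ by a facility $o_j$ at cost $c_j^*$. Define

$$g_j:=\max\{c_j-c_j^*,0\},\qquad \rho_j:=2c_j^*+g_j=\max\{2c_j^*,\ c_j+c_j^*\}.$$

Let $G_o:=\sum_{j:o_j=o}g_j$ and $G:=\sum_jg_j$. Adding $o$ to $S$ does not lower the cost, so $G_o\le f(o)$. Consequently,

$$\mathrm{CC}(S)\le C^*+G,\qquad R:=\sum_j\rho_j=2C^*+G\le2\,\mathrm{OPT}.\tag{3}$$

**Lemma 5** Consider a family of $p$-moves $(A,B)$ with $A\subseteq O$, in which the sets $B$ partition $S$ and each $o\in O$ is opened by at most $m$ moves. Suppose that, after the move closing $s_j$, demand $j$ can be served at cost at most $c_j+\rho_j+x_j$, where $x_j\ge0$. Then

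$$T(S)\le\max\{m,3\}\,\mathrm{OPT}+\sum_jx_j.$$

**Proof** In a move $(A,B)$, we can serve demand $j$ so that its cost changes by at most

- $-g_j$, if $o_j\in A$ and $s_j\notin B$;
- $c_j^*-c_j\le\rho_j-g_j$, if $o_j\in A$ and $s_j\in B$;
- $\rho_j+x_j$, if $o_j\notin A$ and $s_j\in B$;
- 0, otherwise.

Local optimality therefore gives

$$f(B)\le\sum_{o\in A}\bigl(f(o)-G_o\bigr)+\sum_{j:s_j\in B}(\rho_j+x_j).$$

The terms $f(o)-G_o$ are non-negative. Summing over the moves and using Formula (3), we obtain

$$T(S)\le m(F^*-G)+2G+3C^*+\sum_jx_j.$$

The lemma follows from $0\le G\le F^*$. ■

**The forest**

For $o\in O$, let $\eta(o,l)$ be the facility nearest to $o$ among those of $S$ with level at least $l$, if there is one. Ties are broken by a fixed order on $S$. Then

$$s=\eta(o,l)\ \text{ and }\ l\le l'\le\ell(s)\quad\Longrightarrow\quad s=\eta(o,l').\tag{4}$$

We say that $s\in S$ *captures* $o\in O$ if $\ell(s)\le\ell(o)$ and $s=\eta(o,\ell(s))$. Parents are defined as follows.

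- The parent of $s\in S$ is a nearest facility among those it captures, if there is one.
- The parent of $o\in O$ is $\eta(o,\ell(o)+1)$, if it exists.

At most one facility of each level captures $o$. Thus **the children of any $o\in O$ have distinct levels**.

A *block* is a non-empty set $B\subseteq S$ whose members have a common parent, or a single facility of $S$ with no parent. Let $U(B)\subseteq O$ consist of the common parent, if there is one, and all children of members of $B$.

**Lemma 6** Let $B$ be a block, and let $j$ be a common client with $s_j\in B$. At least one of the following holds.

(a) Some facility of $S\setminus B$ is eligible for $j$ and within distance $c_j+\rho_j$ of $j$.

(b) Some $u\in U(B)$ is eligible for $j$ and satisfies $d(s_j,u)\le\rho_j$.

**Proof** Write $s=s_j$ and $o=o_j$. Let $l:=\min\{\ell(s),\ell(o)+1\}$, so that $l\ge\ell(j)$. Since $\ell(s)\ge l$, the facility $s':=\eta(o,l)$ exists. It is eligible for $j$, and

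$$d(s',o)\le d(s,o)\le c_j+c_j^*\le\rho_j.$$

- **Case 1.** $s'\notin B$. Then $d(j,s')\le c_j+2c_j^*$, so (a) holds.
- **Case 2.** $s'\in B$ and $\ell(s')>\ell(o)$. By Formula (4), $s'=\eta(o,\ell(o)+1)$. So $o$ is a child of $s'$, and (b) holds with $u=o$.
- **Case 3.** $s'\in B$ and $\ell(s')\le\ell(o)$. By Formula (4), $s'$ captures $o$. So $s'$ has a parent $u$ with $d(s',u)\le d(s',o)$. Since $B$ is a block, $u$ is also the parent of $s$. Hence $\ell(u)\ge\ell(s)\ge\ell(j)$ and $s=\eta(u,\ell(s))$. Moreover, $l\le\ell(s')\le\ell(o)$ forces $l=\ell(s)$, so $\ell(s')\ge\ell(s)$. Therefore $d(s,u)\le d(s',u)\le\rho_j$, and (b) holds.

The three cases are exhaustive. ■

Let $z_s$ be the number of links $j$ with $s_j=s$, and let $Z:=\{s\in S:z_s>0\}$. Then $|Z|\le\sum_sz_s\le q$.

### 4.2 Analysis in terms of the number of levels

Put $\theta:=1+2L/p$. We first record a bound for next-fit packing.

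**Lemma 7** Consider items with weights $w_i\in(0,p]$. Let $w:=\sum_iw_i$ and $w^+:=\sum_i\max\{w_i-L,0\}$. The items fit into at most $1+\theta(w+w^+)/p$ bins of capacity $p$.

**Proof** Start a new bin whenever the next item does not fit, and let $k$ be the number of bins. The load of a bin plus the first item of the next bin exceeds $p$. The first items of bins $2,\dots,k$ weigh at most $\min\{w,(k-1)L+w^+\}$ in total. Hence

$$(k-1)p\le 2w\qquad\text{and}\qquad(k-1)(p-L)\le w+w^+.$$

If $p\le2L$, use the first inequality and $\theta\ge2$. Otherwise, use the second inequality and $1/(p-L)\le\theta/p$. ■

**Lemma 8** If $p\ge p_0$, then $T(S)\le(\theta\Lambda+11)\,\mathrm{OPT}$. If $p\ge\max\{L(L+1)/2,\ q(L+1)\}$, then $T(S)\le3\,\mathrm{OPT}$.

**Proof** The second hypothesis implies the first. Under the first, $L\le p$, $q\le p$, and $\theta\le3$.

We first close $S\setminus Z$. For each $o\in O$, give every child $s\notin Z$ the weight $\ell(s)$, and pack these children into as few bins of capacity $p$ as possible. Their weights sum to at most $L(L+1)/2$. By Lemma 7, the largest number $k_1$ of bins used for any $o$ satisfies

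$$k_1\le1+\frac{\theta L(L+1)}{2p}.$$

Each bin is a block. Each facility of $S\setminus Z$ with no parent forms a block of its own.

For each of these blocks $B$, we make one move that closes $B$. For every $s\in B$ and every $l\le\ell(s)$, the move opens the facility nearest to $s$ among those of $U(B)$ with level at least $l$, if there is one. This is a $p$-move, because $\sum_{s\in B}\ell(s)\le p$. By Lemma 6, all demands with $s_j\in B$ can be served with $x_j=0$. In these moves, each $o$ is opened at most $k_1$ times as a parent and at most once as a child.

It remains to close $Z$.

- **Case 1.** $L+z_s\le p$ for all $s\in Z$.

Pack $Z$ with weights $L+z_s$ into the least possible number $k_2$ of bins. Here $w\le q(L+1)$ and $w^+\le q$, so $k_2\le1+\theta q(L+2)/p$.

Close each bin in one move. For each $s$ in the bin and each $l\le L$, open the facility nearest to $s$ among those of $O$ with level at least $l$, if there is one. Also open $o_j$ for each link $j$ with $s_j$ in the bin. The weights ensure that this is a $p$-move. A common client has $d(s_j,o_j)\le\rho_j$, so again all $x_j$ are 0. Lemma 5 applies with

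$$m=k_1+k_2+1\le3+\theta\Lambda+\frac{\theta(L/2+2q)}p\le\theta\Lambda+11.\tag{5}$$

- **Case 2.** $L+z_s>p$ for some $s\in Z$.

Then $q\ge1$, $p=L+q-1$, $z_s=q$, and $Z=\{s\}$. Close $s$. Open facilities as in Case 1 for the levels $l\le L-1$ and for all links except one, say $j$. This leaves room for one more facility.

If $s$ serves no common client of level $L$, open $o_j$. Otherwise, open the level-$L$ facility $u\in O$ nearest to $s$. It serves the common clients of level $L$ as in Case 1, and the existence of such a client gives $d(s,u)\le R$. The client of link $j$ that used $s$ can then use $u$, so $x_j=R$ suffices.

Lemma 5 applies with $m=k_1+2\le\theta\Lambda+3$. With Formula (3), it gives $T(S)\le(\theta\Lambda+5)\,\mathrm{OPT}$.

This proves the first statement. Under the second hypothesis, Case 1 applies with $k_1,k_2\le1$, so $m\le3$. ■

### 4.3 Analysis in terms of the number of clients

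We now open one facility per distance scale instead of one per level.

**Lemma 9** For every $L$ and every integer $t$ with $1\le t\le p-q$,

$$T(S)\le\left(\frac{2t^2}p+q+3+4n^{1/t}\right)\mathrm{OPT}.$$

**Proof** Consider the radii $Rn^{-h/t}$ for $h=0,\dots,t-1$. For $0\le x\le R$, let $r(x)$ be the smallest radius that is at least $x$. Then $r(x)\le n^{1/t}\max\{x,R/n\}$, so

$$\sum_jr(\rho_j)\le2n^{1/t}R\le4n^{1/t}\,\mathrm{OPT}.\tag{6}$$

For $s\in S$ and $U\subseteq O$, form a set $A(s,U)$ as follows. For each radius, take one facility of highest level among those of $U$ within that radius of $s$, if there is one. Then $|A(s,U)|\le t$. If some $u\in U$ is eligible for a common client $j$ and $d(s_j,u)\le\rho_j$, then $A(s_j,U)$ serves $j$ at cost at most $c_j+r(\rho_j)$.

For each $o\in O$, classify its children $s\notin Z$ with $d(s,o)\le R$ by the value $r(d(s,o))$. Call the member of highest level in each class its *leader*. Each $o$ has at most $t$ leaders among its children. We use three types of $p$-moves.

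1. Split the leaders of each $o$ into as few blocks of size at most $\lfloor p/t\rfloor$ as possible. This takes at most $2t^2/p+1$ blocks. For each block $B$, close $B$ and open $\bigcup_{s\in B}A(s,U(B))$.
2. Close every other $s\notin Z$ alone, and open $A(s,U)$, where $U$ is the set of children of $s$.
3. Close every $s\in Z$ alone. Open $A(s,O)$ and the facilities $o_j$ of the links with $s_j=s$.

Each $o$ is opened at most $2t^2/p+1$ times as a parent, at most once as a child, and at most $q$ times in moves of type 3.

We claim that $x_j=r(\rho_j)$ suffices in Lemma 5. For type 3, links are served by $o_j$, and common clients satisfy $d(s_j,o_j)\le\rho_j$. For types 1 and 2, the claim follows from Lemma 6, except when the move has type 2 and Lemma 6(b) supplies the parent $u$ of $s_j$.

In that case $d(s_j,u)\le\rho_j\le R$, so $s_j$ belongs to a class. Its leader $s'\ne s_j$ stays open and has a higher level than $s_j$. Furthermore,

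$$d(j,s')\le c_j+d(s_j,u)+d(u,s')\le c_j+\rho_j+r(\rho_j).$$

This proves the claim. Lemma 5 and Formula (6) now give the bound. ■

## 5 Locality Gaps and Conclusions

### 5.1 Main results

**Theorem 1** Let $L,p\ge1$ and $q\ge0$, and recall that $p_0=L+\max\{q-1,0\}$ and $\Lambda=L(L+2q)/(2p)$. For the metric PFLPO, $\Gamma_p(L,q)$ is finite if and only if $p\ge p_0$. More precisely:

(a) If $p<p_0$ and $p\le q$, then $\Gamma_p(L,q;3q+1)=\infty$.

(b) If $q<p<p_0$, then $\Gamma_p(L,q;n)=\Theta(n^{1/(p-q)})$ as $n\to\infty$, with constants depending only on $p$.

(c) If $p\ge p_0$, then

$$\max\{3,\Lambda-2\}\le\Gamma_p(L,q)\le\left(1+\frac{2L}p\right)\Lambda+11.$$

In particular, $\Gamma_p(L,q)=\Theta(1+L(L+q)/p)$ with absolute constants.

(d) If $p\ge\max\{L(L+1)/2,\ q(L+1)\}$, then $\Gamma_p(L,q)=3$.

**Proof** Instance 1 has $2q+(q+1)\sum_{a=1}^NK^{N-a}$ clients.

In (a), we have $N\le1$, so this number is at most $3q+1$ for every $K$. Let $K\to\infty$ in Formula (1).

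In (b), the number is at most $4(q+1)K^{p-q}$. Choose the largest $K$ for which this is at most $n$, and apply Formula (1). The upper bound is Lemma 9 with $t=p-q$.

In (c), letting $K\to\infty$ in Formula (2) gives $\Gamma_p(L,q)\ge W/p$. This also holds for $L=1$, where $W=0$. Since $L\le p$ and $L+q-1\le p$,

$$\frac Wp=\Lambda-\frac{L+2(L+q-1)}{2p}\ge\Lambda-2.$$

Lemmas 4 and 8 give the rest of (c) and all of (d). ■

Part (c) also identifies the leading constant: the gap is $(1+o(1))\Lambda$ whenever $p\ge p_0$, $p/L\to\infty$, and $\Lambda\to\infty$.

**Theorem 2** Let $q=0$, and let the move size be a function $p=p(n)$. The gap $\sup_L\Gamma_p(L,0;n)$ stays bounded as $n\to\infty$ if and only if $p=\Omega(\log^2n)$.

**Proof** Suppose $p=\Omega(\log^2n)$. For large $n$, Lemma 9 applies with $t=\lceil\log_2n\rceil$. It bounds the gap by $11+2t^2/p=O(1)$.

Otherwise, $p/\log^2n\to0$ along a subsequence. Fix $K\ge4$, and take Instance 2 with $L=\lfloor\log n/(2\log K)\rfloor$. By Lemma 3, it has at most $n$ clients. For $L\ge6$ we have $W\ge L^2/4$, so Formula (2) gives

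$$\frac{T(S)}{\mathrm{OPT}}\ge\frac1{4p/L^2+10/K}.$$

Along the subsequence, the right side tends to $K/10$. Since $K$ is arbitrary, the gap is unbounded. ■

### 5.2 Effect of changing the objective

Non-oblivious local search is guided by a potential instead of the true cost. The next statement covers the scaling of opening costs by a constant. It also covers potentials that add a truncated distance to the second nearest eligible facility, in the manner of Ref. [15].

**Corollary 1** Fix $\kappa\ge1$. Suppose that on every instance, local search minimizes $\Phi(X)=f(X)+\psi(X)$, where $\mathrm{CC}(X)/\kappa\le\psi(X)\le\kappa\,\mathrm{CC}(X)$. Then the lower bounds in Theorem 1(a), Theorem 1(b), and Theorem 2, and the bound $\Lambda-2$ in Theorem 1(c), still hold on the line. The constant in Theorem 1(b) now also depends on $\kappa$.

**Proof** In Instance 1 or 2, divide all opening costs by $\kappa$, and let $T$ denote the cost before this change. Since $\mathrm{CC}(S)=0$, every $X$ with $|X\setminus S|\le p$ satisfies

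$$\Phi(X)\ge T(X)/\kappa\ge T(S)/\kappa=\Phi(S).$$

So $S$ is a local optimum of $\Phi$. In the new instance, Formulas (1) and (2) hold with $K/\kappa$ in place of $K$. The lower-bound arguments of Theorems 1 and 2 then apply as before. ■

### 5.3 Consequences for the two heuristics

Algorithms 4 (greedy) and 5 (local search) of Ref. [13] both start from the single level-$L$ facility of least total cost. The first makes only improving additions, and the second makes only improving 1-moves.

**Corollary 2** For $q=0$ and $L\ge2$, the worst-case ratio is $\Theta(n)$ for the local search heuristic and $\Omega(n)$ for the greedy heuristic. For $q\ge1$ and $L+q\ge3$, neither has a finite ratio, even on the line with at most $3q+1$ clients.

**Proof** In both cases $p_0>1$, so Instance 1 exists for $p=1$. By Lemma 1, both heuristics start from the anchor and stop there. The bounds follow as in Theorem 1(a) and (b). ■

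The experiments of Ref. [13] use three levels. Without outliers, our results settle this case for every move size.

**Corollary 3** For $L=3$ and $q=0$, the locality gap is $\Theta(n)$ for $p=1$ and $\Theta(\sqrt n)$ for $p=2$, while $\Gamma_p(3,0)=3$ for every $p\ge3$.

**Proof** The first two claims are Theorem 1(b). For $p\ge3$, the weights $1,2,3$ fit into two bins and $Z$ is empty. So $k_1\le2$ and $k_2=0$ in Formula (5), which gives $m\le3$. Lemmas 4 and 5 finish the proof. ■

In summary, larger moves let local search on the true cost match the ratio 3 of the primal-dual algorithm of Ref. [13], but no fixed move size gives a smaller locality gap. Even a gap bounded by an absolute constant requires $p=\Omega(L(L+q))$.
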